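# PAC-learnability of Probabilistic Deterministic Automata without Distinguishability: the Exact Exponent of String Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Palmer and Goldberg showed that probabilistic deterministic finite automata (PDFAs) with distinguishable states can be learned efficiently in variation distance, from a number of strings that does not depend on their expected length $L$. We determine how the sample size must grow with $L$ when distinguishability is dropped, for a fixed number $n\ge2$ of states and an alphabet $\Sigma$ that is part of the input. We give a polynomial-time algorithm that, given $L$, uses $\mathrm{poly}(|\Sigma|,1/\epsilon)\,L^{\lfloor n/2\rfloor}\log(2/\delta)$ strings. If learning parity with noise is hard, then no polynomial-time algorithm whose hypothesis can be efficiently evaluated achieves a smaller exponent of $L$. In particular, independence of length is then lost already with two states. The obstacle is computational, since without a time limit the sample size need not depend on $L$.

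*Key words:* Probabilistic automata, computational sample complexity, variation distance

## 1 Introduction

A PDFA generates a string by walking randomly through a finite graph and emitting the label of each edge that it takes. Edges that leave the same state have different labels, so anyone who knows the graph can recover the walk from the string. A learner sees only the strings, and has to approximate their distribution.

Efficient learning algorithms usually assume that the states are *$\mu$-distinguishable*: for any two states, some string is generated from them with probabilities that differ by at least $\mu$. Under this assumption, Ron et al. [13] learned acyclic PDFAs. Clark and Thollard [4] learned general PDFAs in KL-divergence, with a sample size that depends on the expected length of strings. Guttman et al. [9] relaxed the assumption to separation in the $L_2$ norm.

Palmer and Goldberg [11] showed that the dependence on length disappears when error is measured by variation distance. They closed by asking about PDFAs with no guarantee of distinguishability.

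Some restriction is needed, because Kearns et al. [10] showed that PDFAs with many states can encode noisy parity functions. On the other hand, if both the number of states and the alphabet are fixed, one can try every graph. We study the case in between, with a fixed number $n$ of states and a variable alphabet. This is the setting of the hardness result of Abe and Warmuth [1] for nondeterministic automata. There are then exponentially many graphs, although a standard argument (see the appendix) shows that $O(|\Sigma|/\epsilon^2)$ strings contain enough information, whatever their length.

We show that in this setting the price of computational efficiency is a factor $L^{\lfloor n/2\rfloor}$ in the sample size, up to factors independent of $L$. The upper bound is unconditional. The lower bound assumes that noisy parity cannot be learned in polynomial time, and it holds even if all pairs of states are at variation distance at least $3/2$. For one-pass learners with limited memory it holds with no assumption.

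Gaps between the sample sizes needed by efficient and by unrestricted learners were studied by Decatur et al. [5]. For PDFAs, Balle et al. [2] proved a lower bound in terms of $1/\mu$ for algorithms that use a restricted kind of query. Sharan et al. [14] gave conditional lower bounds, in terms of alphabet size, for predicting hidden Markov models. Giapitzakis et al. [8] used the mixing caused by long random inputs to prove statistical query lower bounds for semiautomata with a growing number of states. These results do not determine the dependence on length for a fixed number of states.

The lower bound (Section 3) combines the parity encoding of [10] with the folklore fact that two states can compute a parity of letter counts. Each pair of states makes short strings rarer by a factor of about $L$.

Most of our work goes into showing that no automaton is worse than this. We reverse the order of [4,11] and estimate the transition probabilities first (Section 4). We then keep a set of possible destinations for each transition, and shrink these sets by statistical tests (Section 5). The analysis (Section 6) shows that some test makes progress for as long as the remaining uncertainty matters.

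## 2 Terms and Definitions

We use the model of [11].

**Definition 1** *A PDFA $A$ has a finite set $Q$ of states, an initial state $q_0\in Q$, a final state $q_f\notin Q$ and an alphabet $\Sigma$. In state $q\in Q$ it emits $\sigma$ with probability $\gamma(q,\sigma)$ and moves to $\tau(q,\sigma)\in Q\cup\{q_f\}$. It halts at $q_f$, which must be reachable with positive probability from every state.*

The number of states is $|Q|$. We write $D_q$ for the distribution of the string generated from $q$, and $D_A=D_{q_0}$. The variation distance is $L_1(D,D')=\sum_w|D(w)-D'(w)|$.

Throughout, $n\ge2$ is fixed and $h=\lfloor n/2\rfloor$. The target has at most $n$ states, and its strings have expected length at most $L$.

**Definition 2** *A learner receives $\Sigma$, $L$, parameters $\epsilon,\delta\in(0,1)$ and independent strings from $D_A$. With probability at least $1-\delta$ it returns a distribution $D_H$ with $L_1(D_A,D_H)\le\epsilon$. It is a polynomial-time learner if it runs in time polynomial in $|\Sigma|,L,1/\epsilon,1/\delta$, and $D_H(w)$ can be computed from its output and $w$ in polynomial time.*

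The hypothesis need not be an automaton. A *noisy parity example* for $z\in\{0,1\}^d$ is a pair $(v,y)$, where $v\in\{0,1\}^d$ is uniform and $y$ is $v\cdot z \bmod 2$, flipped independently with probability $1/8$. The *noisy parity assumption* says that no randomised $\mathrm{poly}(d)$-time algorithm, for all large $d$ and all $z$, recovers $z$ from such examples with probability at least $1/2$.

We need two standard tools. Suppose that each of $m$ indicator variables equals 1 with conditional probability at least $p$, given the earlier ones. Their mean $f$ satisfies

$$\Pr\big(\sqrt f\le\sqrt p-\eta\big)\le e^{-m\eta^2}.\tag{1}$$

The symmetric bound holds when the conditional probabilities are at most $p$. Both follow from the Chernoff bound and the inequality $\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2$.

The second tool is a known consequence of the tree formulas for Markov chains (see [7, Chapter 6]).

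**Proposition 3** *Consider two Markov chains on the same $M$ states, each of which stops with positive probability at every state. Suppose that their stopping probabilities, and their transition probabilities between distinct states, agree to within a factor $a$. Then, from any start, the expected numbers of visits to any state agree to within a factor $a^{2M}$.*

**Proof:** For a substochastic transition matrix $P$, these expectations are the entries of $(I-P)^{-1}$. By the all-minors matrix-tree theorem [3], the determinant and cofactors of $I-P$ are polynomials in the stated probabilities, with nonnegative coefficients and degree at most $M$. □

## 3 Constructing the Hard PDFAs

Let $z\in\{0,1\}^d$, $L>h$ and $p=h/L$. The alphabet has $2d+3$ symbols: $\#$, $0$, $1$, and the letters $(j,e)$ with *index* $j\in\{1,\dots,d\}$ and *bit* $e\in\{0,1\}$.

**Definition 4** *The PDFA $A_z$ has states $q_{i,c}$ for $1\le i\le h$ and $c\in\{0,1\}$, and starts at $q_{1,0}$. From $q_{i,c}$:*

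- *it emits each letter $(j,e)$ with probability $(1-p)/(2d)$, moving to $q_{i,\,c\oplus ez_j}$;*
- *if $i<h$, it emits $\#$ with probability $p$, moving to $q_{i+1,c}$;*
- *if $i=h$, it emits $c$ with probability $7p/8$ and $1-c$ with probability $p/8$, halting in either case.*

There are $2h\le n$ states, and the expected length is $L$. States with different $i$ generate distributions with disjoint supports, and the two states with the same $i$ are at variation distance $3/2$. The distinguishability, however, is only $\frac34p^h$.

Call a string without its last symbol its *body*. The distribution of the body $w$ does not depend on $z$. Let $v(w)_j$ be the parity of the number of occurrences of $(j,1)$ in $w$. The last symbol is then $v(w)\cdot z\bmod 2$, flipped with probability $1/8$. We first show that such strings can be made from noisy parity examples.

**Proposition 5** *Let $\xi=d(hd/L)^h$. One noisy parity example for $z$ can be converted, in expected time $\mathrm{poly}(d,L)$, into a string that can be coupled to equal a draw from $D_{A_z}$ with probability at least $1-\xi$.*

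**Proof:** Given $(v,y)$, draw a body $w$. If every index occurs in $w$, adjust the bit of the first letter with each index so that $v(w)=v$. Output $wy$.

Since $v$ is uniform, the adjustment flips these bits by independent fair coins, so the distribution of the body is unchanged. When every index occurs, $y$ is a correctly distributed last symbol.

Each of the $h$ stages misses a given index with probability $p/(p+(1-p)/d)\le pd$. The stages are independent, so some index is missing from $w$ with probability at most $d(pd)^h$. □

**Theorem 6** *Fix an integer $J\ge3$ and let $L=d^J$. Under the noisy parity assumption, no polynomial-time learner with $\epsilon=\delta=1/10$ learns all the $A_z$, for all large $d$, from at most*

$$m^*=\frac{L^h}{100\,h^h\,d^{h+1}}$$

*strings.*

**Proof:** Run such a learner on strings made by Proposition 5. Since $m^*\xi=1/100$, with probability at least $0.89$ it returns $D_H$ within distance $1/10$ of $D_{A_z}$. Suppose that it does.

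Given $v$, make a body $w$ as above, and predict $v\cdot z$ to be the bit $y$ that maximises $D_H(wy)$. A body for which this bit differs from $v(w)\cdot z$ contributes at least $3/4$ of its probability to the variation distance. So for uniform $v$ and large $d$, the prediction is wrong with probability at most $2/15+\xi<1/6$.

Add modulo 2 the predictions for $v$ and for $v$ with its $j$-th coordinate flipped. The result is $z_j$ with probability at least $2/3$. Majority votes over $O(\log d)$ trials recover all of $z$ with probability $0.99$. The expected time is polynomial in $d$, and a polynomial cutoff leaves the success probability above $1/2$. □

The same reduction gives an unconditional bound. Raz [12] proved that there is a constant $a_0>0$ with the following property. A one-pass algorithm with fewer than $d^2/25$ bits of memory and at most $2^{a_0d}$ noiseless parity examples finds a uniformly random $z$ with probability $o(1)$, whatever its running time.

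**Corollary 7** *Let $L,\epsilon,\delta$ be as in Theorem 6, with $d$ large. Suppose a learner sees each string once, retains fewer than $d^2/25$ bits after each string, and computes its hypothesis from its final memory. Then it needs more than $m^*$ strings to learn all the $A_z$.*

**Proof:** Add noise to each noiseless example and apply Proposition 5, which needs no memory between examples. If $m^*$ strings sufficed, the proof of Theorem 6 would recover $z$ from the final memory. As $m^*=\mathrm{poly}(d)$, this contradicts [12]. □

## 4 Finding Transition Probabilities

We now turn to the matching upper bound. Remove from the target all states that are reached with probability zero.

It is convenient to put a bar on the last symbol of every string. This gives an alphabet $\Gamma$ of size $k=2|\Sigma|$, in which barred symbols lead to $q_f$ and unbarred symbols lead into $Q$. If an unbarred $\sigma$ has $\gamma(q,\sigma)=0$, we set $\tau(q,\sigma)=q$.

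**Definition 8** *For $q\in Q$ and $r\in Q\cup\{q_f\}$ with $r\ne q$, let $b(q,r)$ be the largest probability of a symbol that leads from $q$ to $r$, or $0$ if there is none. Let $b(q)=\max_r b(q,r)>0$, attained by the exit symbol $\sigma_q$.*

*Give the edge $(q,r)$ weight $\varphi(q,r)=b(q,r)/b(q)\le1$. The weight of a walk is the product of its edge weights, and $\alpha(q)$ is the largest weight of a walk from $q_0$ to $q$.*

Thus $\alpha(q_0)=1$, and each $\alpha(q)$ is attained by a simple path. We use the following parameters, which we have not tried to optimise:

$$G=7^{2n^28^n},\qquad \theta=\frac{\epsilon^2}{4000G},\qquad T=\Big\lceil\frac{4L}{\theta}\Big\rceil,\qquad \zeta=(128kn)^{-(n+1)},$$

$$K_1=8n^n\zeta^{-(n+1)},\qquad K_2=\frac{576n^3kK_1}{\theta},\qquad \kappa=200nk^2,$$

$$\lambda=\big\lceil4\ln(100\cdot3^nn^5k^3)\big\rceil,\qquad N=\big\lceil2^{n+13}n^2k^2\lambda\kappa^nGK_2T^h\big\rceil.$$

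Only $T$ and $N$ depend on $L$. For fixed $n$ we have $N=\mathrm{poly}(k,1/\epsilon)\,L^h$.

Put $V(q)=T^h\alpha(q)/b(q)$. Call $q$ *significant* if $T^h\alpha(q)\ge1/K_2$, and *rare* otherwise. For a significant state, let $\rho_q\le1$ be the power of two with

$$\frac1{4K_2V(q)}<\rho_q^2\le\frac1{K_2V(q)}.\tag{2}$$

For a rare state let $\rho_q=1$.

The symbols that leave a state $x$ have total probability at most $kb(x)$. Hence $q$ is visited with probability at least $\alpha(q)k^{1-n}$, and $L\ge\alpha(q)k^{-n}/b(q)$. It follows that $V(q)\le k^nLT^h$, so there are only logarithmically many possible values of $\rho_q$.

The learner draws a first sample of $N$ strings, and tries every *guess* of the following kind. A guess specifies $|Q|$ and says which states are rare. For each significant $q$ it also specifies:

- the number $\rho_q$, the symbol $\sigma_q$ and the destination $\tau(q,\sigma_q)$;
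- a simple path $q_0=x_0,\dots,x_t=q$, with symbols $a_1,\dots,a_t$ on its edges;
- a set $\Lambda_q$, consisting of the symbols in some (possibly empty) substring of the first sample;
- for each $r\in Q\setminus\{q\}$, a symbol $\sigma_{q,r}$, or a statement that there is none.

For fixed $n$, the number of guesses is polynomial in $k$, $L$, $1/\epsilon$ and the total length of the first sample.

The set $\Lambda_q$ is meant to contain the common self-loops at $q$. The *$q$-prefix* of a string is its prefix in $\Lambda_{x_0}^*a_1\cdots\Lambda_{x_{t-1}}^*a_t$, if it has one. Allowing these loops lets us pass through a single slow state without losing a factor of $L$. Let $\pi_q$ be the probability that a string has a $q$-prefix, and let $\beta_q=\sum_{\sigma\notin\Lambda_q}\gamma(q,\sigma)$.

Algorithm 1 uses a second sample. It computes estimates $\hat\gamma$, and a *candidate set* $C(q,\sigma)\subseteq Q$ for each state $q$ and unbarred symbol $\sigma$. A guess is discarded if any step is undefined for it.

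> **Algorithm 1.** Input: a guess, and $N$ new strings.
>
> For each rare $q$, let $\hat\gamma(q,\cdot)$ be concentrated on one barred symbol, and let $C(q,\sigma)=Q$.
>
> For each significant $q$:
>
> 1. From each string with a $q$-prefix, record the symbols after that prefix, up to and including the first one outside $\Lambda_q$.
> 2. Let $\hat\gamma(q,\cdot)$ be the empirical distribution of the first $m_q=\lceil\lambda/\rho_q^2\rceil$ recorded symbols.
> 3. Let $C(q,\sigma)=\{q\}$ if $\sigma\in\Lambda_q$, and $C(q,\sigma)=\{\tau(q,\sigma_q)\}$ if $\sigma=\sigma_q$. Otherwise let
> $$C(q,\sigma)=\{q\}\cup\{r:\sigma_{q,r}\text{ exists and }\hat\gamma(q,\sigma)\le\hat\gamma(q,\sigma_{q,r})\}.$$

*Fig. 1. Estimating probabilities and listing candidate destinations*

The next result collects everything that we need from this stage.

**Proposition 9** *With probability at least $0.98$ over the two samples, some guess is good. This means that it correctly gives the rare states, the $\rho_q$ and the exit transitions, and that the following hold.*

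(a) *For significant $q$, a $q$-prefix is unique and leads to $q$, every symbol of $\Lambda_q$ is a self-loop at $q$, and $\pi_q/\beta_q\ge\kappa^{-n}T^{-h}V(q)$.*

(b) *$|\sqrt{\hat\gamma(q,\sigma)}-\sqrt{\gamma(q,\sigma)}|\le\rho_q$ for all $q$ and $\sigma$.*

(c) *$\tau(q,\sigma)\in C(q,\sigma)$ for all $q$ and unbarred $\sigma$.*

(d) *If $r\in C(q,\sigma)$, $r\ne q$ and $\sqrt{\gamma(q,\sigma)}\ge4\rho_q$, then $\gamma(q,\sigma)\le4b(q,r)$. Also, $q\notin C(q,\sigma_q)$ whenever $q$ is significant and $\sigma_q$ is unbarred.*

**Proof:** Let $q$ be significant. A string visits it with probability at least $1/(k^nK_2T^h)$, so the first sample misses it with probability at most $1/(200n)$. In the first string that visits $q$, let $\Lambda_q$ be the set of self-loop symbols used during the first stay at $q$.

Let $\beta\le kb(q)$ be the probability of leaving $q$ in one step. A self-loop $\sigma$ is omitted from $\Lambda_q$ with probability $\beta/(\beta+\gamma(q,\sigma))$. Therefore $E[\beta_q]\le k\beta\le k^2b(q)$. By Markov's inequality and a union bound, with probability at least $0.99$,

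$$\beta_q\le\kappa b(q)\quad\text{for all significant }q.$$

Choose for $q$ a simple path of weight $\alpha(q)$, with the most probable symbol on each edge. All its states are significant. Since $a_i\notin\Lambda_{x_{i-1}}$, the $q$-prefix is unique, and

$$\pi_q=\prod_i\frac{b(x_{i-1},x_i)}{\beta_{x_{i-1}}}\ge\kappa^{1-n}\alpha(q).$$

This proves (a).

With an unlimited supply of strings, the symbols recorded for $q$ would be an i.i.d. sequence from $\gamma(q,\cdot)$. By (2), the expected number of strings with a $q$-prefix needed to record $m_q$ symbols is at most

$$1+m_q\beta_q\le6\lambda\kappa K_2T^h\alpha(q).$$

So, except with probability $1/(400n)$, it is enough to have $B=2400n\lambda\kappa K_2T^h\alpha(q)$ such strings. The number available is binomial with mean at least $2B\ge4800n$. By Chebyshev's inequality it is below $B$ with probability at most $1/(1200n)$. By (1), some estimate violates (b) with probability at most $2nke^{-\lambda}$. Over all states these failure probabilities total less than $0.01$. For rare states (b) is trivial.

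Finally, let $\sigma_{q,r}$ maximise $\hat\gamma(q,\cdot)$ among the symbols that lead from $q$ to $r$. This gives (c). The first part of (d) is vacuous for rare $q$ and immediate for $\sigma=\sigma_q$. In the remaining case, (b) gives

$$\sqrt{\gamma(q,\sigma)}\le\sqrt{b(q,r)}+2\rho_q\le\sqrt{b(q,r)}+\tfrac12\sqrt{\gamma(q,\sigma)},$$

as required. The second part of (d) holds by construction. □

## 5 Constructing the Transition Function

Fix a good guess. Extend $C$ to sets of states and to strings by the subset construction:

$$C(S,\sigma)=\bigcup_{x\in S}C(x,\sigma),\qquad C(S,w\sigma)=C(C(S,w),\sigma).$$

The empty string leaves $S$ unchanged. As long as (c) holds, $C(\{r\},w)$ contains the state that $w$ really reaches from $r$.

To decide between two candidates $r$ and $r'$, we follow both along a suffix. We use only those positions at which they make incompatible predictions about the next symbol.

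**Definition 10** *A test consists of a significant state $x$, an unbarred symbol $\sigma$, distinct $r,r'\in C(x,\sigma)$, disjoint nonempty sets $Y,Z\subseteq Q$ and a symbol $\sigma^*\in\Gamma$. We require that*

$$t_+=\min_{y\in Y}\Big(\sqrt{\hat\gamma(y,\sigma^*)}-\rho_y\Big)\quad\text{and}\quad t_-=\max_{y\in Z}\Big(\sqrt{\hat\gamma(y,\sigma^*)}+\rho_y\Big)$$

*have margin $\Delta=t_+-t_->0$.*

A string *enters* the test if it has an $x$-prefix followed by a word in $\Lambda_x^*\sigma$. Note that $\sigma\notin\Lambda_x$, since $C(x,\sigma)$ has at least two elements. By (a), a string enters with probability

$$\pi_x\gamma(x,\sigma)/\beta_x\ \ge\ \kappa^{-n}T^{-h}V(x)\gamma(x,\sigma),\tag{3}$$

and its remaining suffix $v_1v_2\cdots$ is distributed as $D_{\tau(x,\sigma)}$. For $j\ge0$, the symbol $v_{j+1}$ is *marked* if

$$C(\{r\},v_1\cdots v_j)\subseteq Y\quad\text{and}\quad C(\{r'\},v_1\cdots v_j)\subseteq Z.\tag{4}$$

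The test *completes* on a sample if that sample has at least $\ell=\lceil\lambda/\Delta^2\rceil$ marked symbols.

> **Algorithm 2.** Input: a guess, and the output of Algorithm 1.
>
> Repeat the following round.
>
> 1. Take $N$ new strings. If no test completes on them, leave the loop.
> 2. Choose a test that completes. Let $f$ be the frequency of $\sigma^*$ among its first $\ell$ marked symbols.
> 3. If $\sqrt f\ge(t_++t_-)/2$, delete $r'$ from $C(x,\sigma)$. Otherwise delete $r$.
>
> Choose any $\hat\tau(q,\sigma)\in C(q,\sigma)$ for each $q$ and unbarred $\sigma$. Return the automaton $H$ with transitions $\hat\tau$ and probabilities $\hat\gamma$.

*Fig. 2. Eliminating candidate destinations*

If some state of $H$ cannot reach $q_f$, we make it emit a barred symbol and halt. This does not reduce the probability of any finite string. With a good guess, no state gives positive probability to both versions of a symbol, so removing the bars leaves a PDFA over $\Sigma$. We discard any guess for which it does not.

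There are at most $n^2k$ rounds. Deletions preserve (d), and we show next that they are likely to preserve (c).

## 6 Analysis of the Construction Algorithm

In Propositions 11–16 we consider a single round, and assume that (a)–(d) hold at its start.

**Proposition 11** *The round deletes a true destination with probability at most $1/(100n^2k)$.*

**Proof:** Fix a test, and suppose that $\tau(x,\sigma)=r$. Whether a symbol is marked depends only on earlier symbols. By (c), each marked symbol is emitted from a state in $Y$. By (b), it equals $\sigma^*$ with conditional probability at least $t_+^2$.

Pad the sequence with independent trials of success probability $t_+^2$ if it is too short. Then (1) shows that the test completes and deletes $r$ with probability at most $e^{-\ell\Delta^2/4}\le e^{-\lambda/4}$. The case $\tau(x,\sigma)=r'$ is symmetric, and in any other case both deletions are harmless. There are at most $3^nn^3k^2$ tests, so a union bound finishes the proof. □

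We now measure how much the remaining uncertainty matters. For nonempty $S\subseteq Q$ let

$$\omega(S)=\max_{x,y\in S,\ \sigma\in\Gamma}\big|\sqrt{\gamma(x,\sigma)}-\sqrt{\gamma(y,\sigma)}\big|,\qquad \rho(S)=\max_{x\in S}\rho_x,$$

$$u(S)=\omega(S)+4\rho(S),\qquad c(S)=\min\{\tfrac12,\ ku(S)^2+1/T\}.$$

Call $\sigma$ *safe* for $S$ if $\sqrt{\gamma(x,\sigma)}\ge u(S)$ for all $x\in S$. No symbol is safe for a set that contains a rare state. For $x,y\in S$, the definitions and (b) give two facts.

- If $\sigma$ is safe, then $\gamma(y,\sigma)$ and $\sqrt{\gamma(x,\sigma)\hat\gamma(y,\sigma)}$ are both within a factor 4 of $\gamma(x,\sigma)$.
- If $\sigma$ is unsafe, then $\gamma(y,\sigma)$ and $\hat\gamma(y,\sigma)$ are both at most $4u(S)^2$.

The following process is used only in the analysis.

**Definition 12** *The tracking process has states $(X,S)$ with $X\in S$, and starts at $(q_0,\{q_0\})$. At each step it first fails with probability $c(S)$. Otherwise it draws $\sigma$ from $\gamma(X,\cdot)$, and*

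- *fails if $\sigma$ is unsafe for $S$;*
- *succeeds if $\sigma$ is safe and barred;*
- *moves to $(\tau(X,\sigma),C(S,\sigma))$ if $\sigma$ is safe and unbarred.*

*It stops on failure or success. Let $S_t$ be the set after $t$ moves, if there are that many. Let $\nu(S)$ be the expected number of times $t$ with $S_t=S$, and put $\Phi=\sum_S\nu(S)c(S)$.*

We will show that $H$ is accurate if $\Phi\le\theta$, and that otherwise some test is likely to complete. Both parts use the fact that it matters little which member of $S$ generates the symbols.

**Proposition 13** *Add to the tracking process components that are updated deterministically from the symbols read, so that it has at most $n^28^n$ states. Suppose that one component $X'$ always lies in $S$. Replace $\gamma(X,\sigma)$ by either*

$$\gamma(X',\sigma)\qquad\text{or}\qquad\sqrt{\gamma(X,\sigma)\hat\gamma(X',\sigma)},$$

*counting any missing probability as failure. Then each step fails with probability between $c(S)$ and $7c(S)$. From any start, the expected number of visits to any state changes by a factor of at most $G$.*

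**Proof:** In all three processes, the unsafe symbols have total weight at most $\min\{1,4ku(S)^2\}\le4c(S)$. For the geometric mean, the missing probability is

$$\tfrac12\sum_\sigma\Big(\sqrt{\gamma(X,\sigma)}-\sqrt{\hat\gamma(X',\sigma)}\Big)^2\le\min\{1,ku(S)^2/2\}\le2c(S).$$

So every failure probability lies in $[c(S),7c(S)]$. The weights of safe symbols change by a factor of at most 4. Apply Proposition 3 with $a=7$. □

**Proposition 14** *If $\Phi\le\theta$, then every choice of $\hat\tau$ from the candidate sets gives $L_1(D_A,D_H)\le\epsilon/8$.*

**Proof:** Let $X'$ start at $q_0$ and follow $\hat\tau$, and use the geometric mean in Proposition 13. This process stops almost surely, and it fails with probability at most $7G\Phi$. It succeeds with probability at most $R=\sum_w\sqrt{D_A(w)D_H(w)}$. Hence $R\ge1-7G\theta$, and the Cauchy–Schwarz inequality gives

$$L_1(D_A,D_H)\le2\sqrt{1-R^2}\le\sqrt{56G\theta}\le\epsilon/8.\qquad\square$$

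False candidates can keep a state in $S_t$ for much longer than the target really spends there. The next proposition bounds this effect, and it is the source of the exponent $\lfloor n/2\rfloor$: each factor $T$ is charged to a separate group of at least two states.

**Proposition 15** *For every $q\in Q$, the probability that $q$ belongs to some $S_t$ is at most $K_1T^h\alpha(q)$. The expected number of such times $t$ is at most $K_1V(q)$.*

**Proof:** We start with three estimates, each valid conditionally on any history.

(i) The expected number of remaining steps, including the current one, is at most $T$. This holds because $c(S)\ge1/T$.

(ii) Suppose that $x$ is in the current set. Say that the process *waits at $x$* for as long as it makes moves on symbols $\sigma$ with $x\in C(x,\sigma)$. During the wait $x$ stays in the set. Each step ends the wait with probability at least $b(x)/4$. Indeed, if $\sigma_x$ is safe, then $\gamma(X,\sigma_x)\ge b(x)/4$, and drawing $\sigma_x$ either stops the process or ends the wait by (d). If $\sigma_x$ is unsafe, then $b(x)\le4u(S)^2$, so $c(S)\ge b(x)/4$. Hence the expected number of steps begun during the wait is at most $4/b(x)$.

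(iii) A *jump* from $x$ to $y\ne x$ consists of zero or more moves of waiting at $x$, followed by a move on a symbol $\sigma$ with $y\in C(x,\sigma)$. Such a symbol is safe, so (d) gives $\gamma(X,\sigma)\le4\gamma(x,\sigma)\le16b(x,y)$. With (ii), the expected number of times at which a jump begun now can end is at most $64k\varphi(x,y)$.

Call an edge between states of $Q$ *heavy* if its weight is at least $\zeta$. A *cluster* is a strongly connected component of the graph of heavy edges that has at least two states. There are at most $h$ clusters.

Suppose that $q\in S_t$ after reading $w_1\cdots w_t$. Then there is a run $q_0=x_0,\dots,x_t=q$ with $x_i\in C(x_{i-1},w_i)$. We break it up as follows. At time 0 and after each jump, if the current state is in a cluster, we *skip* to the last time at which the run is in that cluster. Then, if the run changes state again, we jump to the time of its next change. If it does not, we finish with a wait at $q$.

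The *itinerary* is the resulting list of skips and jumps, with their end states but without their times. It enters each cluster at most once, so it has at most $h$ skips. There are at most $n^{m+h}$ itineraries with $m$ jumps.

Fix such an itinerary, and let $P$ be the product of the weights of its jumps. Apply (i) and (iii) successively, conditioning each time on the history so far. The expected number of sequences of times that realise the itinerary is at most

$$T^h(64k)^mP.\tag{5}$$

To bound $P$, replace each skip by a simple path of heavy edges within its cluster. This gives a walk from $q_0$ to $q$ of weight at least $\zeta^nP$.

Among any $n+1$ consecutive jumps, two end at the same state. That state is in no cluster, because each cluster is entered only once. So the closed walk between the two arrivals contains an edge that is not heavy, and it has weight less than $\zeta$. Removing $\lfloor m/(n+1)\rfloor$ disjoint closed walks of this kind leaves a walk of weight at most $\alpha(q)$. Therefore

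$$P\le\alpha(q)\,\zeta^{\lfloor m/(n+1)\rfloor-n}\le\alpha(q)\,\zeta^{-(n+1)}(128kn)^{-m}.$$

The sum of (5) over all itineraries is thus at most

$$n^h\zeta^{-(n+1)}T^h\alpha(q)\sum_{m\ge0}2^{-m}\le\tfrac14K_1T^h\alpha(q).$$

This proves the first claim. For the second we also count the possible ends of the final wait, which by (ii) costs a factor $4/b(q)$. □

It remains to check that the algorithm does not stop while $\Phi$ is large.

**Proposition 16** *If $\Phi>\theta$, then some test completes with probability at least $1-1/(100n^2k)$.*

**Proof:** *Choosing $Y$, $Z$ and $\sigma^*$.* Three contributions to $\Phi$ are each at most $\theta/4$.

- The terms $1/T$ contribute at most $L/T$, since $\sum_S\nu(S)\le L$.
- The process stops at any set that contains a rare state. By Proposition 15, these sets contribute at most $nK_1/K_2$.
- A set with no rare state and with $\omega(S)\le8n\rho(S)$ has $u(S)\le12n\rho(S)$. By Proposition 15 and (2), the terms $ku(S)^2$ of these sets contribute at most
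$$144n^2k\sum_{q\text{ significant}}\rho_q^2K_1V(q)\le144n^3kK_1/K_2.$$

Every other set has $u(S)\le2\omega(S)$. So there is a set $S^*$ for which $\omega=\omega(S^*)$ satisfies

$$\omega>8n\rho(S^*)\qquad\text{and}\qquad\nu(S^*)\,\omega^2\ge\frac{\theta}{2^{n+4}k}.\tag{6}$$

Let $\sigma^*$ attain $\omega$. When the values $\sqrt{\gamma(y,\sigma^*)}$ for $y\in S^*$ are put in order, there is a gap of at least $\omega/n$. Partition $S^*$ into the states $Y$ above this gap and the states $Z$ below it. By (b), the margin satisfies

$$\Delta\ge\omega/n-4\rho(S^*)\ge\omega/(2n).\tag{7}$$

*Choosing the transition.* Suppose that $S_t=S^*$ after reading $w_1\cdots w_t$. Call a time $i\le t$ *resolved* if, for every $x\in S_i$, the set $C(\{x\},w_{i+1}\cdots w_t)$ lies within $Y$ or within $Z$. Time $t$ is resolved and time 0 is not.

Let $i$ be the last unresolved time, let $x\in S_i$ witness this, and put $\sigma=w_{i+1}$. The word $w_{i+2}\cdots w_t$ sends each member of $C(x,\sigma)$ wholly into $Y$ or wholly into $Z$, and both cases occur. So there are $r,r'\in C(x,\sigma)$ that are sent into $Y$ and $Z$ respectively. By (c) we may take one of them to be $\tau(x,\sigma)$. The state $x$ is significant, since a move was made from a set that contains it.

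There are at most $n^3k$ tuples $(x,\sigma,r,r')$. Fix one for which the expected number of pairs $(i,t)$ as above is at least $\nu(S^*)/(n^3k)$. Together with $Y,Z,\sigma^*$ it defines a test.

By Proposition 15, the expected number of moves on $\sigma$ from a set containing $x$ is at most $4\gamma(x,\sigma)K_1V(x)$. By the Markov property, there is therefore a state $(X,S)$ with $r,r'\in S$ that has the following property. Start the process at $(X,S)$, write $v_1v_2\cdots$ for the symbols it reads, and *count* a time $j\ge0$ if the current set is $S^*$ and (4) holds. Then the expected count $F$ satisfies

$$V(x)\gamma(x,\sigma)F\ge\frac{\nu(S^*)}{4n^3kK_1}.\tag{8}$$

*Counting marked symbols.* Add to this process the two sets in (4), and a component $X'$ that starts at $\tau(x,\sigma)$ and follows $\tau$. Draw the symbols from $\gamma(X',\cdot)$. By Proposition 13, the count $W$ in the new process has $E[W]\ge F/G$.

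At each counted time the process stops with probability at least $c(S^*)\ge\omega^2/2$. So the expected count from any counted time onwards is at most $2/\omega^2$, and $E[W^2]\le4E[W]/\omega^2$.

The new process can be run on a suffix drawn from $D_{\tau(x,\sigma)}$, using independent coins for its initial failure decisions. Then $W$ is at most the number of marked symbols in that suffix. Do this independently for each string that enters the test, and put $W=0$ for the other strings. By (3), (6) and (8), the sum of the $N$ counts has mean $M$ with

$$M\omega^2\ge\frac{N\theta}{2^{n+6}n^3k^2\kappa^nK_1GT^h}\ge1600n^2k\lambda.$$

Its variance is at most $4M/\omega^2$. By Chebyshev's inequality, the sum is below $M/2$ with probability at most $16/(M\omega^2)\le1/(100n^2k)$. Finally, (7) gives $\ell\le4n^2\lambda/\omega^2+1\le M/2$. □

**Theorem 17** *For every fixed $n\ge2$, there is a polynomial-time learner for PDFAs with at most $n$ states and expected length at most $L$ that uses*

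$$\mathrm{poly}(|\Sigma|,1/\epsilon)\;L^{\lfloor n/2\rfloor}\log(2/\delta)$$

*strings. Its hypothesis is a PDFA with at most $n$ states.*

**Proof:** Draw $n^2k+2$ samples of $N$ strings each. Abandon the attempt if their total length exceeds $100(n^2k+2)NL$, which has probability at most $0.01$. Otherwise run Algorithms 1 and 2 for every guess, sharing the samples between guesses. This takes polynomial time.

A good guess is determined by the first two samples, so it is independent of those used by Algorithm 2. Apply Propositions 11 and 16 to each round. With probability at least $0.98$, Algorithm 2 preserves (c) and stops with $\Phi\le\theta$. By Propositions 9 and 14, the attempt therefore produces a hypothesis within $\epsilon/8$ of $D_A$ with probability at least $0.95$. Making $O(\log(2/\delta))$ attempts raises this probability to $1-\delta/2$.

We select from the resulting list $\mathcal H$ by the minimum distance method [6]. First cut all strings after $T$ symbols, so that every hypothesis can be sampled and evaluated in polynomial time. Cutting does not increase the distance from $D_A$, and reduces it by at most $2L/T$.

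For each ordered pair of hypotheses, consider the set on which the first has the larger probability. Estimate the probability of each such set to within $\epsilon/32$, under the target and under every hypothesis. With confidence $1-\delta/2$, this takes $O(\epsilon^{-2}\log(2|\mathcal H|/\delta))$ further strings, which is within the stated bound.

Return the hypothesis whose estimates are closest to those of the target in the maximum norm. By the triangle inequality on these sets, its distance from $D_A$ is at most $3(\epsilon/8)+8(\epsilon/32)+2L/T<\epsilon$. □

## 7 Discussion and Conclusions

Together, the two bounds determine the exponent.

**Theorem 18** *Fix $n\ge2$ and make the noisy parity assumption. Consider PDFAs with at most $n$ states, expected length at most $L$ and an arbitrary finite alphabet $\Sigma$. There is a polynomial-time learner for them that uses $\mathrm{poly}(|\Sigma|,1/\epsilon,1/\delta)\,L^a$ strings if and only if $a\ge\lfloor n/2\rfloor$.*

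**Proof:** One direction is Theorem 17. For the other, suppose that $a<h$ and that, with $\epsilon=\delta=1/10$, a learner uses $O(|\Sigma|^bL^a)$ strings. Choose an integer $J\ge3$ with $J(h-a)>b+h+1$. For $L=d^J$ and large $d$, this is fewer than $m^*$ strings, contrary to Theorem 6. □

So, under the noisy parity assumption, the length-independent bound of [11] cannot be extended to all two-state PDFAs. Nor can its distinguishability condition be replaced by separation in variation distance, since the automata of Section 3 satisfy that condition with constant $3/2$.

We have determined only the dependence on $L$. The sample bound of Theorem 17 has degree $O(n^2)$ in $|\Sigma|/\epsilon$, and its constant is doubly exponential in $n$. It would be interesting to find the best joint dependence on $L$ and $|\Sigma|$, and to find the corresponding exponent for nondeterministic automata.

## 8 Appendix

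For completeness, we give the standard argument that length plays no role when running time is unrestricted.

**Proposition 19** *With no limit on running time, PDFAs with at most $n\ge2$ states can be learned from $O\big((n|\Sigma|\log n+\log(1/\delta))/\epsilon^2\big)$ strings.*

**Proof:** Suppose that the sets $\{w:D(w)>D'(w)\}$, for $D,D'$ in a class of distributions, have VC dimension $v$. Then the minimum distance method learns the class from $O((v+\log(1/\delta))/\epsilon^2)$ examples [6].

Put $M=2n|\Sigma|$. There are at most $(n+2)^M$ pairs of labelled graphs of positive-probability transitions. Fix such a pair. For a string accepted by both graphs, $D(w)>D'(w)$ is a homogeneous linear inequality in its $M$ transition counts. For any other string, the comparison is decided by the graphs alone.

By Sauer's lemma, at most $(n+2)^M(em/M)^M$ subsets of any $m\ge M$ strings arise in this way. Hence $v=O(n|\Sigma|\log n)$. □
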